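# On the Best Rate of Bootstrap in Logistic Regression without Random Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Das (2020) made the perturbation Bootstrap second order correct in logistic regression by adding an independent normal vector to the studentized maximum likelihood estimator (MLE). We determine how accurate the Bootstrap can be, uniformly over convex sets, when this vector has to be a fixed function of the unordered data. The number $p$ of coefficients is fixed, the design is bounded and non-degenerate, and the perturbation weights are bounded. For every $p\ge2$ we construct such a function with Bootstrap error $O_p(n^{-p/(p+1)})$, apart from a factor $\log n$ when $p=3$ and $(\log n)^4$ when $p=2$. Hence second order correctness over convex sets needs no randomization when $p\ge2$. We prove a minimax lower bound of order $n^{-p/(p+1)}$ for saturated models, and for integer designs when the pivot depends on the data only through the sufficient statistic. In these two settings, for $p\ge3$, the optimal exponent with $\tau\log_2n$ random bits, $0\le\tau<1/2$, is $(p+2\tau)/(p+1)$.

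## 1. Introduction

In logistic regression the responses $y_1,\dots,y_n$ are independent and binary, with

$$
\mathbf P_\beta(y_i=1)=p_i(\beta)=\frac{e^{x_i'\beta}}{1+e^{x_i'\beta}},\qquad \beta\in\mathbb R^p,
$$

where $x_1,\dots,x_n$ are non-random. The MLE $\hat\beta_n$ solves $\sum_i(y_i-p_i(\beta))x_i=0$. Inference rests on approximating the distribution of a studentized version of $\hat\beta_n$. An approximation is second order correct (SOC) if its error is $o_p(n^{-1/2})$.

Singh (1981) showed that a lattice structure can prevent the Bootstrap from being SOC. Lahiri (1993) restored this property for the studentized mean by smoothing. Das and Das (2020) carried both findings over to logistic regression. Their perturbation Bootstrap, PEBBLE, can fail to be SOC when there is a single integer covariate. It becomes SOC once an independent normal vector is added to the pivot, and their Remark 3.3 describes this vector as essential.

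Unlike Monte Carlo error, noise in the original pivot cannot be averaged away. Two analysts with the same data report different confidence regions. Korn (1987) and Decrouez and Hall (2014) avoid external noise in scalar problems by using the order of the observations. As Thulin (2014) points out, the answer then changes when the sample is permuted. Decrouez and Hall (2013) need no noise for a scalar sum of lattice means, but they impose arithmetic conditions on the sample sizes.

We ask for the best accuracy when the noise is replaced by a fixed function of the unordered sample. Error is measured uniformly over convex sets, the class that Das and Das single out as natural. For $p\ge2$ and bounded non-degenerate designs, the worst-case answer is

$$
n^{-p/(p+1)},
$$

exactly for $p\ge4$ and up to logarithmic factors for $p=2,3$. The upper bound holds for every such design, with bounded perturbation weights. The lower bound holds for saturated designs, and it applies to every estimator of the distribution of the pivot. For $p=1$ the lower bound is $n^{-1/2}$, which is the obstruction found by Das and Das. To the best of our knowledge, neither bound was previously known for $p\ge2$.

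The same exponent occurs in Esseen's (1945) normal approximation for centered balls, which does not extend to half-spaces. Our rate comes instead from discrepancy theory. Schmidt (1975) proved that $N$ equally weighted points cannot approximate the uniform distribution over convex sets to better than order $N^{-2/(p+1)}$. Stute (1977) for $p\ge3$ and Beck (1988) for $p=2$ showed that this is sharp up to logarithms. We use Schmidt's spherical caps and Stute's random points, and the geometric idea of our planar construction should be credited to Beck. The statistical problem differs in three ways:

- The lower bound must cover data-dependent approximations, which may themselves be discrete.
- The points have prescribed, unequal masses and may be moved only slightly.
- One arrangement must serve all $\beta$, although the masses and the nonlinear pivot both change with $\beta$.

Section 2 describes the pivots and Section 3 states the results. Section 4 applies them to replicated designs. The proofs are in Section 5, and Section 6 concludes.

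## 2. Description of the Tabulated Pivot

The dimension $p$ is fixed and the design may change with $n$. Let $G_1^*,\dots,G_n^*$ be the independent and identically distributed perturbation weights. Write $\mu_{G^*}$ for their mean and put $V_i=(G_i^*-\mu_{G^*})/\mu_{G^*}$. We assume the following.

**(C.1)** For fixed $R,\delta>0$, $\max_i\|x_i\|\le R$ and the smallest eigenvalue of $n^{-1}\sum_ix_ix_i'$ is at least $\delta$.

**(C.2)** $V_1$ is bounded and $\mathbf EV_1^2=\mathbf EV_1^3=1$.

The Beta$(1/2,3/2)$ weights of Das and Das satisfy (C.2). Put $\hat e_i=y_i-p_i(\hat\beta_n)$ and

$$
L_n(\beta)=\frac1n\sum_ip_i(\beta)(1-p_i(\beta))x_ix_i',\qquad 
\hat L_n=L_n(\hat\beta_n),\qquad 
\hat M_n=\frac1n\sum_i\hat e_i^2x_ix_i'.
$$

Let $T_n=\sum_iy_ix_i$, and let $S_n$ be the vector of success counts at the distinct design points. A statistic is invariant under reordering of the pairs $(x_i,y_i)$ exactly when it is a function of $S_n$.

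For a studentizing matrix $\hat\Omega_n$ and a vector $\xi$, define

$$
\mathbf H_n[\xi]=\hat\Omega_n^{-1/2}\big\{\sqrt n\,\hat L_n(\hat\beta_n-\beta)+\xi\big\}.
$$

Let $Z$ and $Z^*$ be standard normal vectors, independent of everything else, and fix $b_n=n^{-1/2}\log n$. We treat both studentizations of Das and Das. Each comes with a statistic $K_n$, which we call the *key*, and a Bootstrap distribution $\hat P_n$.

*Sandwich case.* Here $\hat\Omega_n=\hat M_n$ and $K_n=S_n$, and $\mathbf H_n[b_nZ]$ is the smoothed pivot of Das and Das. We take $\hat P_n$ to be their PEBBLE distribution, that is, the conditional law of

$$
\hat M_n^{*-1/2}\big\{\sqrt n\,L_n(\hat\beta_n^*)(\hat\beta_n^*-\hat\beta_n)+b_nZ^*\big\}.
$$

Here $\hat M_n^*=n^{-1}\sum_i\hat e_i^2V_i^2x_ix_i'$, and $\hat\beta_n^*$ solves $\sum_i\{p_i(t)-p_i(\hat\beta_n)\}x_i=\sum_i\hat e_iV_ix_i$.

*Information case.* Here $\hat\Omega_n=\hat L_n$ and $K_n=T_n$. We take $\hat P_n$ to be the parametric Bootstrap distribution, that is, the law of $\mathbf H_n[b_nZ]$ when the true parameter is $\hat\beta_n$.

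An estimator or Bootstrap pivot that does not exist is set to zero. In both cases $\hat\beta_n$, $\hat\Omega_n$ and $\hat P_n$ are functions of $K_n$. The only external randomness left in the inference is therefore $Z$.

We replace $b_nZ$ by an entry of a fixed *table*. This is an array of vectors $\xi(a,j)$, where $a$ runs over the values of $K_n$ and $1\le j\le m_n$. It may depend on the design, but not on $\beta$. With $J$ uniform on $\{1,\dots,m_n\}$ and independent of the data, put $\xi_n=\xi(K_n,J)$. The pivot $\mathbf H_n[\xi_n]$ uses $\log_2m_n$ random bits. **For $m_n=1$ it is non-randomized and permutation invariant.**

## 3. Main Results

Let $\mathcal C_p$ be the class of Borel convex subsets of $\mathbb R^p$, and write $\mathcal L_\beta$ for a law under $\mathbf P_\beta$. Define

$$
\mathsf d(\mu,\nu)=\sup_{B\in\mathcal C_p}|\mu(B)-\nu(B)|,\qquad 
\Delta_n=\mathsf d\big(\hat P_n,\mathcal L_\beta(\mathbf H_n[\xi_n])\big).
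$$

The table is held fixed in $\mathcal L_\beta$ and $\mathbf P_\beta$.

### 3.1. Lower Bound

The lower bound concerns keys that take values in a lattice of dimension $d$.

**(C.3)** Either $K_n=S_n$ and the design has a fixed number $d$ of distinct points, or $K_n=T_n$, all $x_i$ belong to $\mathbb Z^p$, and $d=p$.

The model is *saturated* if the design has exactly $p$ distinct points.

**Theorem 1.** *Assume (C.1) and (C.3). Let $p\ge1$, fix $\beta_0$, and put $N_n=m_nn^{d/2}$.*

*(a) Let $R_n(\beta)=\sqrt nA_n(\tilde\beta_n-\beta)$, where $\tilde\beta_n$ and the invertible matrix $A_n$ are arbitrary functions of $(K_n,J)$. Suppose $R_n(\beta_0)$ and $A_n^{-1}$ are bounded in $\mathbf P_{\beta_0}$-probability. Then there is $c>0$ such that, for all large $n$ and every estimator $\hat Q_n$,*

$$
\sup_{\|\beta-\beta_0\|\le n^{-1/2}}\mathbf P_\beta\Big(\mathsf d\big(\hat Q_n,\mathcal L_\beta(R_n(\beta))\big)\ge cN_n^{-2/(p+1)}\Big)\ge\frac25 .
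$$

*The estimator may use all the data and any additional randomization.*

*(b) Suppose (C.2) holds and $N_n\le n^\kappa$ for some $\kappa<(p+1)/2$. Then there is $c>0$ such that, for every sequence of tables,*

$$
\mathbf P_{\beta_0}\big(\Delta_n\ge cN_n^{-2/(p+1)}\big)\to1 .
$$

*(c) There is a class $\mathcal A_p$ of Borel sets with $\sup_{B\in\mathcal A_p}\Phi((\partial B)^\eta)=O(\eta)$ as $\eta\downarrow0$, for which (a) holds with $\mathcal A_p$ in place of $\mathcal C_p$ and $N_n^{-1/p}$ in place of $N_n^{-2/(p+1)}$.*

Here $\Phi$ is the standard normal law and $(\partial B)^\eta$ is the $\eta$-neighbourhood of the boundary. Part (a) covers every $\mathbf H_n[\xi_n]$ with $\xi_n=O_p(1)$. It also allows other estimators of $\beta$ and other studentizations.

### 3.2. Rate of Bootstrap Approximation

Fix a compact set $\Theta\subset\mathbb R^p$ and let

$$
\rho_n=\sup_{\beta\in\Theta}\max_a\mathbf P_\beta(K_n=a).
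$$

Under (C.1) we always have $\rho_n=O(n^{-p/2})$; see (5.2). The next two theorems hold in both the sandwich and the information case. They do not require (C.3).

**Theorem 2.** *Assume (C.1) and (C.2), and let $p\ge3$ and $\epsilon>0$. Put $l_n=\log n$ if $p=3$ and $l_n=1$ if $p\ge4$. Draw the entries of a table independently from $N(0,b_n^2I_p)$ and then freeze them. There is a constant $C$ such that, for all large $n$, with probability at least $1-n^{-2}$ the table satisfies*

$$
\sup_{\beta\in\Theta}\mathbf P_\beta\Big(\Delta_n>C\big\{(\rho_n/m_n)^{2/(p+1)}l_n+n^{-1+\epsilon}\big\}\Big)\le n^{-1}.
$$

*In particular, there are tables with $m_n=1$ and $\Delta_n=O_p(n^{-p/(p+1)}l_n)$, uniformly on $\Theta$.*

For $p=2$ the proof of Theorem 2 does not get below $n^{-1/2}$ in the worst case. We then use a structured table.

**Theorem 3.** *Assume (C.1) and (C.2), and let $p=2$. There is a constant $C$ such that, for all large $n$, some table with $m_n=1$ and entries of norm at most $Cn^{-1/3}$ satisfies*

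$$
\sup_{\beta\in\Theta}\mathbf P_\beta\big(\Delta_n>Cn^{-2/3}(\log n)^4\big)\le n^{-1}.
$$

When $m_n=1$ and (C.3) holds with $d=p$, the lower bound of Theorem 1(a) and (b) is $cn^{-p/(p+1)}$. In this setting Theorem 2 has the exact order for $p\ge4$, and Theorems 2 and 3 have the exact exponent for $p=3$ and $p=2$.

**Remark 3.1.** Das and Das state their theorem for any class satisfying the boundary condition in Theorem 1(c). When $d=p$ and $m_n$ is bounded, that part gives a lower bound of order $n^{-1/2}$. So their remark that noise is essential holds, in every dimension, if all such classes and designs must be covered. Over convex sets it holds only for $p=1$.

**Remark 3.2.** The table in Theorem 2 is an idealized form of seeding the random number generator with $K_n$. The resulting pivot is reproducible, but it is not a smooth function of the data. Our results are asymptotic, and we make no finite-sample claim.

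**Remark 3.3.** We assume bounded covariates and weights, whereas Das and Das impose moment conditions. On the other hand, we do not need their non-singularity condition on the joint covariance of the score and the sandwich matrix. Our $b_n$ is smaller than their theorem permits, so we prove the required expansion in Lemmas 2 and 3.

## 4. Application to Replicated Designs

Assume (C.1) and (C.2). Suppose there are $d$ distinct design points, each used for at least a fixed positive fraction of the sample. In the sandwich case $\rho_n=O(n^{-d/2})$.

*The table cannot be omitted.* Take the one-way layout, in which the design points are the $p$ coordinate vectors. The first coordinate of $\mathbf H_n[0]$ is the pivot for a single binomial logit. Apply Theorem 1(a) with $p=1$, treating the other groups as additional randomization. It follows that the law of $\mathbf H_n[0]$ cannot be estimated locally uniformly at a rate better than $n^{-1/2}$, whatever $p$ is. With a fixed table, the optimal rate becomes $n^{-2/3+o(1)}$ for two groups, $n^{-3/4+o(1)}$ for three, and $n^{-4/5}$ for four.

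*The value of random bits.* Let $d=p\ge3$ and $m_n=\lfloor n^\tau\rfloor$ with $0\le\tau<1/2$. By Theorems 1 and 2, the optimal error is

$$
n^{-(p+2\tau)/(p+1)},
$$

up to a constant factor for $p\ge4$ and up to a factor $\log n$ for $p=3$. At $\tau=1/2$, Theorem 2 gives $O_p(n^{-1+\epsilon})$ for every $\epsilon>0$. The threshold for this accuracy is thus $\frac12\log_2n$ bits in every dimension $p\ge3$. The same conclusions hold for all integer designs satisfying (C.1) in the information case.

*The value of one more design point.* If $p\ge3$ and $d\ge p+1$, then $\rho_n^{2/(p+1)}=O(n^{-1})$. PEBBLE with a fixed table then has error $O_p(n^{-1+\epsilon})$ with no random bits at all.

## 5. Proof of the Results

### 5.1. Notations

Throughout, $n$ is large, $\epsilon>0$ is small and fixed, and $C,c$ are positive constants that do not depend on $n$ or on $\beta\in\Theta$. Lebesgue measure is written $|A|$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly on $\Theta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By Hoeffding's inequality, a sum of $r\le n$ independent, centered, bounded vectors has norm at most $\sqrt r\log n$ w.o.p.

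Put $\Lambda(\beta)=\sum_i\log(1+e^{x_i'\beta})$. Then $\nabla\Lambda(\beta)=\mathbf E_\beta T_n$ and $\nabla^2\Lambda=nL_n$. On bounded sets, $L_n$ has bounded derivatives and eigenvalues in $[c,C]$. By the inverse function theorem, w.o.p. the MLE exists and $\|\hat\beta_n-\beta\|\le Cn^{-1/2}\log n$. Pinsker's inequality gives

$$
\|\mathbf P_\beta-\mathbf P_{\beta'}\|_{TV}\le C\sqrt n\,\|\beta-\beta'\|. \tag{5.1}
$$

Esseen's (1966) concentration inequality states that $\sup_t\mathbf P(\|X-t\|\le1)\le C(p,r)\int_{\|s\|\le r}|\mathbf Ee^{is'X}|\,ds$. Since $|\mathbf E_\beta e^{is'T_n}|\le e^{-cn\|s\|^2}$ for $\|s\|\le1/R$, we obtain, uniformly on bounded sets of $\beta$,

$$
\sup_t\mathbf P_\beta(\|T_n-t\|\le1)\le Cn^{-p/2}. \tag{5.2}
$$

As $T_n$ is a function of $K_n$, this implies $\rho_n\le Cn^{-p/2}$.

An *Edgeworth measure* is a signed measure with density $(1+n^{-1/2}g)\phi$. Here $\phi$ is the standard normal density and $g$ is a polynomial of degree at most three with coefficients bounded by $C$.

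### 5.2. Auxiliary Lemmas

**Lemma 1.** *If $\Psi$ is an Edgeworth measure and $\mathbf P(\|X-X'\|>\eta)\le\eta$, then $\mathsf d(\mathcal L(X),\Psi)\le\mathsf d(\mathcal L(X'),\Psi)+C\eta$.*

*Proof.* Compare a convex set $B$ with its inner and outer parallel sets, which are convex. The measure $|\Psi|$ is dominated by a multiple of $N(0,2I_p)$. Hence $|\Psi|((\partial B)^\eta)\le C\eta$ uniformly over convex $B$, by Theorem 3.1 of Bhattacharya and Rao (1986). ∎

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent, centered vectors of fixed dimension, bounded by $C$. Put $W=n^{-1/2}\sum_jX_j$. Let $U$ and $X_j^{(1)}$ consist of the first $p$ coordinates of $W$ and $X_j$, and suppose $\operatorname{Var}U=I_p$. Let $q$ be an $\mathbb R^p$-valued quadratic form with coefficients bounded by $C$, and let $\|A\|,\|A^{-1}\|\le C$. Then the law of*

$$
Y=U+n^{-1/2}q(W)+b_nAZ
$$

*is within $O(n^{-1+\epsilon})$ in total variation of the Edgeworth measure with Fourier transform*

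$$
e^{-\|s\|^2/2}\Big[1+n^{-1/2}\Big\{\frac1{6n}\sum_j\mathbf E(is'X_j^{(1)})^3+is'\big(\mathbf Eq(W)-q(\Gamma s)\big)\Big\}\Big],\qquad\Gamma=\mathbf EWU'. \tag{5.3}
$$

*Proof.* Let $f$ be the characteristic function of $W$, and let $\Sigma=\operatorname{Var}W$. Since the summands are bounded, there is $c_0>0$ such that $|f(v)|\le e^{-v'\Sigma v/4}$ for $\|v\|\le2c_0\sqrt n$. Fix a small $\alpha>0$. We consider the characteristic function of $Y$ in three ranges.

On $\|s\|>c_0\sqrt n$ it is bounded by $e^{-cb_n^2\|s\|^2}$, whose integral over this range is negligible.

For $n^{3\alpha}\le\|s\|\le c_0\sqrt n$, put $g_s(w)=\chi(n^{-\alpha}w)\exp\{in^{-1/2}s'q(w)\}$. Here $\chi$ is smooth, compactly supported, and equal to one on the unit ball. Inserting $\chi$ changes the expectation negligibly. Derivatives of $g_s$ of order $k$ are $O(n^{k\alpha})$. So $\hat g_s$ has polynomially bounded $L^1$ norm and negligible mass outside $\|v\|\le n^{2\alpha}$. By Fourier inversion,

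$$
|\mathbf Ee^{is'U}g_s(W)|\le C\int|\hat g_s(v)|\,|f((s,0)+v)|\,dv .
$$

For $\|v\|\le n^{2\alpha}$ the standard deviation of $s'U+v'W$ is at least $\|s\|/2$, so the second factor is at most $e^{-\|s\|^2/16}$. This range is therefore negligible too.

For $\|v\|\le n^{3\alpha}$, Taylor's theorem gives

$$
\log f(v)=-\tfrac12v'\Sigma v+\tfrac16n^{-3/2}\sum_j\mathbf E(iv'X_j)^3+O(\|v\|^4/n),
$$

$$
\nabla\log f(v)=-\Sigma v+O(n^{-1/2}\|v\|^2),\qquad \nabla^2\log f(v)=-\Sigma+O(n^{-1/2}\|v\|).
$$

Now use $\mathbf E[WW'e^{iv'W}]=-\nabla^2f(v)$ at $v=(s,0)$, and expand $\exp\{in^{-1/2}s'q(W)\}$ to first order. For $\|s\|\le n^{3\alpha}$, the characteristic function of $Y$ then differs from (5.3) by $O(n^{-1+C\alpha})$.

Fourier inversion bounds the difference of the densities by $O(n^{-1+C\alpha})$. Both measures have negligible mass outside $\|x\|\le n^\alpha$. The constants in the exponents do not depend on $\alpha$, so taking $\alpha$ small proves the lemma. ∎

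**Lemma 3.** *Assume (C.1) and (C.2). There are Edgeworth measures $\Psi_\beta$ with the following properties, uniformly on $\Theta$.*

*(a) $\mathsf d(\mathcal L_\beta(\mathbf H_n[b_nZ]),\Psi_\beta)\le Cn^{-1+\epsilon}$.*

*(b) $\mathsf d(\hat P_n,\Psi_\beta)\le Cn^{-1+\epsilon}$ w.o.p.*

*(c) Let $\Theta_n\subset\Theta$ be an $n^{-2}$-net with $O(n^{2p})$ points. If a table satisfies $\mathsf d(\mathcal L_\beta(\mathbf H_n[\xi_n]),\Psi_\beta)\le\gamma$ for all $\beta\in\Theta_n$, then $\Delta_n\le\gamma+Cn^{-1+\epsilon}$ w.o.p. for all $\beta\in\Theta$.*

*Proof.* Write $p_i=p_i(\beta)$, $e_i=y_i-p_i$, $L=L_n(\beta)$, $u=n^{-1}\sum_ie_ix_i$ and

$$
k_\beta(v)=n^{-1}\sum_ip_i(1-p_i)(1-2p_i)(x_i'v)^2x_i .
$$

With $v=\hat\beta_n-\beta$, Taylor's theorem gives $u=Lv+\frac12k_\beta(v)+O(\|v\|^3)$ and $\hat L_nv=Lv+k_\beta(v)+O(\|v\|^3)$. Hence

$$
\hat L_nv=u+\tfrac12k_\beta(L^{-1}u)+O(\|u\|^3).
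$$

Moreover $\hat\Omega_n=L+E+O(n^{-1}\log^2n)$ w.o.p. In the information case, $E$ is the derivative of $L_n$ at $\beta$ in the direction $L^{-1}u$. In the sandwich case, $E=n^{-1}\sum_i(e_i^2-\mathbf Ee_i^2)x_ix_i'$. Indeed, the first-order effect of estimating $\beta$ is $-2n^{-1}\sum_ie_ip_i(1-p_i)(x_i'v)x_ix_i'$, which is a centered average multiplied by $v$.

Let $\mathcal D_L$ be the derivative of $M\mapsto M^{-1/2}$ at $L$. Then w.o.p.

$$
\mathbf H_n[b_nZ]=\sqrt n\Big\{L^{-1/2}u+\tfrac12L^{-1/2}k_\beta(L^{-1}u)+\mathcal D_L[E]u\Big\}+b_nL^{-1/2}Z+O(n^{-1}\log^3n). \tag{5.4}
$$

Apply Lemma 2 with $W=\sqrt n(L^{-1/2}u,E)$, and then Lemma 1. This defines $\Psi_\beta$ and proves (a). Formula (5.3) also gives

$$
\|\Psi_\beta-\Psi_{\beta'}\|_{TV}\le Cn^{-1/2}\|\beta-\beta'\|. \tag{5.5}
$$

In the information case, (b) follows from (5.5) and from (a) on a larger compact set.

In the sandwich case, condition on a sample in an event of overwhelming probability, and put

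$$
u^*=n^{-1}\sum_i\hat e_iV_ix_i,\qquad E^*=\hat M_n^*-\hat M_n=n^{-1}\sum_i\hat e_i^2(V_i^2-1)x_ix_i'.
$$

The argument for (5.4) expands the Bootstrap pivot, with the same remainder, as

$$
\sqrt n\Big\{\hat M_n^{-1/2}u^*+\tfrac12\hat M_n^{-1/2}k_{\hat\beta_n}(\hat L_n^{-1}u^*)+\mathcal D_{\hat M_n}[E^*]u^*\Big\}+b_n\hat M_n^{-1/2}Z^*.
$$

Lemmas 1 and 2 apply conditionally. The quadratic form contains no term of degree two in $E$. So (5.3) depends only on the matrices in the expansion, on $k_\beta$, and on the tensor $n^{-1}\sum_i\mathbf Ee_i^3\,x_i^{\otimes3}$. By (C.2), the Bootstrap counterpart of this tensor is $n^{-1}\sum_i\hat e_i^3x_i^{\otimes3}$. W.o.p., each of these quantities differs from its Bootstrap counterpart by $O(n^{-1/2}\log n)$. The two Edgeworth measures therefore differ by $O(n^{-1}\log n)$, which proves (b).

For (c), move $\beta$ to a nearest point of $\Theta_n$. The pivot changes by $O(n^{-3/2})$ w.o.p., whatever the table is. Now use (5.1), (5.5), Lemma 1 and (b). ∎

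**Lemma 4.** *Let $p\ge2$ and $j\ge0$. There are at most $\exp(C2^{j(p-1)/2})$ pairs of convex subsets $B^-\subset B^+$ of the unit cube, with $|B^+\setminus B^-|\le2^{-j}$, such that every convex subset of the cube lies between the members of some pair.*

*Proof.* Bronshtein (1976) proved that the compact convex subsets of the cube have a Hausdorff $\eta$-net of size $\exp(C\eta^{-(p-1)/2})$. Take inner and outer parallel sets of its members, with $\eta=c2^{-j}$, and intersect them with the cube. ∎

The next lemma uses the usual chaining argument (see Dudley (2014)), with unequal masses.

**Lemma 5.** *Let $p\ge2$ and $n^{-p}\le\rho\le C/n$. Let $\mu=\sum_aw_a\delta_{X_a}$ be a finite sum, where the $X_a$ are independent and the fixed weights $w_a\in[0,\rho]$ add up to one. Suppose $\nu=\mathbf E\mu$ satisfies $\mathsf d(\nu,\Psi)\le\eta$, for an Edgeworth measure $\Psi$ and some $\eta\ge1/n$. Then, with probability at least $1-e^{-2\log^2n}$,*

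$$
\mathsf d(\mu,\Psi)\le C\{r_p+\eta(\log n)^{p+1}\},\qquad 
r_p=\begin{cases}\rho^{1/2}\log n,&p=2,3,\\ \rho^{2/(p+1)},&p\ge4.\end{cases}
$$

*Proof.* The supremum defining $\mathsf d(\mu,\Psi)$ may be restricted to polytopes with rational vertices, so it is measurable. Partition $[-\lceil\log n\rceil,\lceil\log n\rceil)^p$ into unit cubes. The complement contributes $O(\eta)$ to $\mathbf E\,\mathsf d(\mu,\Psi)$.

Fix one cube, and let $\omega$ be the supremum of the absolute density of $\Psi$ on it. For a convex subset $B$, choose pairs $B_j^\pm$ from Lemma 4 for $0\le j\le k$, and put $B_{-1}^\pm=\emptyset$. These sets are convex, so

$$
\nu(B_j^+\setminus B_j^-)\le\omega2^{-j}+2\eta .
$$

Consequently the increment $(\mu-\nu)(B_j^\pm)-(\mu-\nu)(B_{j-1}^\pm)$ has variance at most $C\rho(\omega2^{-j}+\eta)$. It is a sum of independent centered terms bounded by $2\rho$.

As $B$ varies there are at most $e^{Ch_j}$ such increments, where $h_j=2^{j(p-1)/2}$. By Bernstein's inequality, their expected maximum modulus is at most

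$$
C\Big\{\sqrt{\rho(\omega2^{-j}+\eta)h_j}+\rho h_j\Big\}\le C\Big\{\sqrt{\rho\omega}\,2^{j(p-3)/4}+\rho h_j+\eta\Big\}.
$$

Sum over $j$ and use $B_k^-\subset B\subset B_k^+$. The expected contribution of the cube is at most

$$
C\Big\{\omega2^{-k}+\rho2^{k(p-1)/2}+\sqrt{\rho\omega}\sum_{j\le k}2^{j(p-3)/4}+(k+1)\eta\Big\}.
$$

If $\omega\ge\rho$, choose $2^k\asymp(\omega/\rho)^{2/(p+1)}$, so that $k=O(\log n)$. The first two terms are then of order $\omega^{(p-1)/(p+1)}\rho^{2/(p+1)}$, and so is the third when $p\ge4$. For every $p\ge2$ the total is at most $C(\omega^{1/3}r_p+\eta\log n)$. If $\omega<\rho$, the trivial bound $C(\omega+\eta)$ gives the same estimate.

The numbers $\omega^{1/3}$ have a bounded sum over the cubes, so the asserted bound holds in expectation. Changing $X_a$ changes $\mathsf d(\mu,\Psi)$ by at most $w_a$, and $\sum_aw_a^2\le\rho$. The bounded differences inequality, with deviation $\sqrt\rho\log n\le Cr_p$, completes the proof. ∎

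The last two lemmas concern the plane. Let $\ell$ be a large power of two, and let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. For a direction $\varphi$, let $\gamma(\varphi)\in[-1,1]$ be its slope relative to the nearer coordinate axis. For powers of two $1\le s\le t\le2\ell$, define

$$
E_{s,t}=\{\varphi:\langle k\gamma(\varphi)\rangle\le1/t\text{ for some integer }k\in[s,2s)\},\qquad 
D(\varphi)=\sum_{s\le t}\frac ts\mathbf 1_{E_{s,t}}(\varphi).
$$

Then $D\ge1$, and $D$ has period $\pi/2$. Moreover,

$$
E_{s,t}\text{ is a union of }O(s^2)\text{ arcs of length }O(1/(st)), \tag{5.6}
$$

so $\int_0^{2\pi}D\le C\log^2\ell$. The next estimate is classical in substance; see Ostrowski (1922).

**Lemma 6.** *Let $A$ be a non-empty intersection of finitely many open or closed half-planes, with boundary directions $\varphi_1,\dots,\varphi_r$. Suppose $A$ has diameter at most $\sqrt2\,\ell$. Then*

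$$
\big|\#(A\cap\mathbb Z^2)-|A|\big|\le C\sum_{i\le r}D(\varphi_i).
$$

*Proof.* Moving the lines slightly outwards or inwards, we may assume that $\partial A$ contains no lattice point and that no vertex has an integer coordinate. Put $\psi(x)=x-\lfloor x\rfloor-\frac12$. Counting by columns gives, with counterclockwise orientation,

$$
\#(A\cap\mathbb Z^2)-|A|=\oint_{\partial A}\big\{\psi(y)\,d\lfloor x\rfloor-\psi(x)\,dy\big\}.
$$

The integrand differs from $\psi(y)\,dx-\psi(x)\,d\lfloor y\rfloor$ by $d\{\psi(x)\psi(y)\}$. On any side we may therefore exchange the roles of the axes at a cost of $O(1)$. Up to sign and $O(1)$, a side with direction $\varphi$ thus contributes $\sum_{j=1}^m\psi(\gamma j+x_0)$, where $\gamma=\gamma(\varphi)$ and $m\le2\ell$.

Let $t$ be the power of two with $t\le m<2t$, and let $k$ be the least positive integer with $\langle k\gamma\rangle\le1/t$. Dirichlet's theorem gives $k\le t$. By minimality, $\gamma$ is within $k^{-2}$ of a reduced fraction with denominator $k$. So any $k$ consecutive arguments of $\psi$ lie, modulo one, within $1/k$ of the $k$ distinct points of a shifted grid of mesh $1/k$. Since $\psi$ has mean zero and bounded variation, these $k$ terms add up to $O(1)$.

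Removing such blocks costs $O(t/k)$ and leaves fewer than $t$ terms. We repeat with the remainder. The values of $t$ strictly decrease, so the total is $O(D(\varphi))$. ∎

**Lemma 7.** *Let $\vartheta$ be an angle, and let $w_1\ge w_2\ge\dots$ be finitely many positive weights. There are points $z_i\in[0,1)^2$ with the following property. If $A$ is cut from $[0,1)^2$ by open or closed half-planes with boundary directions $\varphi_1,\dots,\varphi_r$, then*

$$
\Big|\sum_iw_i(\mathbf 1_A(z_i)-|A|)\Big|\le C\log\ell\,\Big(w_1+\ell^{-2}\sum_iw_i\Big)\Big\{D(-\vartheta)+\sum_{j\le r}D(\varphi_j-\vartheta)\Big\}.
$$

*Proof.* Rotate $\ell^{-1}\mathbb Z^2$ through $\vartheta$. It has $k_0\ge\ell^2/2$ points in the square. We list them in the order used by Bayer (1973) for dithering images. Write the residue modulo $\ell$ of the underlying integer vector as $\sum_j2^jd_j$, with $d_j\in\{0,1\}^2$. Sort lexicographically by $(d_0,d_1,\dots)$, breaking ties arbitrarily.

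Each residue has $O(1)$ points in the square. An initial segment of residues is a disjoint union of $O(\log\ell)$ cosets of lattices $2^j\mathbb Z^2$ with $2^j\le\ell$. Apply Lemma 6 to each coset, once for $A$ and once for the whole square. For $k\le k_0$ we obtain

$$
|E_k|\le C\log\ell\,\Big\{D(-\vartheta)+\sum_jD(\varphi_j-\vartheta)\Big\},\qquad E_k=\sum_{i\le k}(\mathbf 1_A(z_i)-|A|).
$$

Extend the list periodically. For general $k$ the bound is then multiplied by at most $1+k/k_0$. Finally, put $w_k=0$ beyond the last weight. The sum in the lemma equals $\sum_k(w_k-w_{k+1})E_k$, and $\sum_k(w_k-w_{k+1})k=\sum_iw_i$. ∎

### 5.3. Proof of Main Results

**Proof of Theorem 1.** Write $N=N_n$. The unit ball contains $M\ge c\eta^{-(p-1)/2}$ disjoint caps $C_1,\dots,C_M$ of height $\eta$, each of volume $v\asymp\eta^{(p+1)/2}$. Choose $\eta$ so that $v=c_1/N$, where $c_1$ is a small constant. Then $Mv\ge cN^{-2/(p+1)}$.

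The ball remains convex when any collection of these caps is removed. Therefore, for all signed measures $\mu,\nu$ and all $z\in\mathbb R^p$,

$$
\sum_{i\le M}\big[(\mu-\nu)(z+C_i)\big]_+\le2\,\mathsf d(\mu,\nu). \tag{5.7}
$$

*(a)* Let $a$ range over the values of $(K_n,J)$, and let $r_a$ and $A_a$ be the corresponding values of $R_n(\beta_0)$ and $A_n$. The key lies in $\mathbb Z^d$ and its coordinates have variance $O(n)$. Hence, for a large constant $R_0$, there is a set $\mathcal G$ of values with

$$
\#\mathcal G\le R_0N,\qquad \mathbf P_{\beta_0}(\mathcal G)\ge0.9,\qquad \|r_a\|,\|A_a^{-1}\|\le R_0\quad(a\in\mathcal G).
$$

Put $\beta_t=\beta_0+n^{-1/2}t$. By (5.1) there is $t_0\in(0,1]$ such that, for $\|t\|\le t_0$, the probabilities of any event under $\beta_0$ and $\beta_t$ differ by at most $0.1$. The law of $R_n(\beta_t)$ under $\beta_t$ is

$$
\mu_t=\sum_a\mathbf P_{\beta_t}(a)\,\delta_{r_a-A_at}.
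$$

Split it as $\mu_t^g+\mu_t^b$, according to whether $a\in\mathcal G$ or not. Then $\mu_0^g$ has mass at least $0.9$, and $\mu_t^b$ has mass at most $0.2$. For all $z,t,i$,

$$
\big[(\mu_0-\mu_t)(z+C_i)\big]_+\ge\mu_0^g(z+C_i)\,\mathbf 1\{\mu_t^g(z+C_i)=0\}-\mu_t^b(z+C_i). \tag{5.8}
$$

For $a\in\mathcal G$, the set of $t$ with $r_a-A_at\in z+C_i$ has volume at most $R_0^pv$. Take $t$ uniform on $\|t\|\le t_0$. If $c_1$ is small, the indicator in (5.8) equals one with probability at least $2/3$, for every $z$ and $i$.

Average (5.8) over $t$ and integrate over $\|z\|\le R_0+p$. The result is at least $(\frac23\cdot0.9-0.2)v=0.4v$. Now sum over $i$ and use (5.7). We find a value of $t$ and a convex set $B$ such that

$$
\gamma:=|\mu_0(B)-\mu_t(B)|\ge cMv\ge c'N^{-2/(p+1)}.
$$

The events $\{|\hat Q_n(B)-\mu_0(B)|<\gamma/2\}$ and $\{|\hat Q_n(B)-\mu_t(B)|<\gamma/2\}$ are disjoint. Their probabilities, under $\beta_0$ and $\beta_t$ respectively, add up to at most $1.1$. One of them thus fails with probability at least $0.45$.

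*(b)* Let $\mu_0=\mathcal L_{\beta_0}(\mathbf H_n[\xi_n])$ and $\Psi=\Psi_{\beta_0}$. We claim that $\mathsf d(\mu_0,\Psi)\ge cN^{-2/(p+1)}$.

We may suppose that $\mathsf d(\mu_0,\Psi)\le0.01$. Then, for an $R_0$ independent of the table, $\mu_0$ has a part $\mu_0^g$ of mass at least $0.9$ that is carried by at most $R_0N$ points of norm at most $R_0$. Since $\Psi$ has a bounded density,

$$
\big[(\mu_0-\Psi)(z+C_i)\big]_+\ge\mu_0^g(z+C_i)-Cv\,\mathbf 1\{\mu_0^g(z+C_i)>0\}.
$$

The integral of the right side over $\|z\|\le R_0+p$ is at least $0.9v-CR_0Nv^2$, which exceeds $0.4v$ for small $c_1$. The claim follows from (5.7). Now use Lemma 3(b) with $\epsilon<1-2\kappa/(p+1)$.

*(c)* Divide $[0,1)^{p-1}\times[0,1/k)$ into $k^{p-1}$ cubes of side $1/k$. Let $\mathcal A_p$ consist of all translates of unions of these cubes, for all $k\ge1$. The $\eta$-neighbourhood of the boundary of such a union has volume $O(\eta)$, uniformly in $k$. For $\eta\le1/k$ this follows by adding over the cubes. For $1/k<\eta\le1$ it follows by enclosing the whole layer.

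Repeat the proof of (a) with these cubes in place of the caps, taking $k=\lceil(N/c_1)^{1/p}\rceil$. Inequality (5.7) holds for the new class, and now $Mv=1/k\ge cN^{-1/p}$. ∎

**Proof of Theorem 2.** Fix $\beta\in\Theta_n$. Let $X_{a,j}$ be the value of $\mathbf H_n[\xi(a,j)]$ when $K_n=a$. Given the table, the law of the pivot is

$$
\mu=\sum_{a,j}m_n^{-1}\mathbf P_\beta(K_n=a)\,\delta_{X_{a,j}}.
$$

Under the random choice of the table, the $X_{a,j}$ are independent and $\mathbf E\mu=\mathcal L_\beta(\mathbf H_n[b_nZ])$. By Lemma 3(a), we may apply Lemma 5 with $\eta=Cn^{-1+\epsilon/2}$ and $\rho=\max(\rho_n/m_n,n^{-p})$. A union bound over $\Theta_n$, followed by Lemma 3(c), proves the displayed assertion. The last assertion follows from (5.2) on taking $\epsilon<1/(p+1)$. ∎

For $p=2$ and $m_n=1$, the same proof gives a table with

$$
\Delta_n\le C\{\rho_n^{1/2}\log n+n^{-1+\epsilon}\}\quad\text{w.o.p.} \tag{5.9}
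$$

Its entries may be conditioned to have norm at most $b_n\log n$, since this changes $\mathbf E\mu$ negligibly.

**Proof of Theorem 3.** Put $h=n^{-1/3}$ and take $\epsilon<1/3$. Let $\ell$ be the power of two with $\ell^2\le1/h<4\ell^2$. We must achieve an error of $Ch^2\log^4n$.

*Step 1: Reduction.* We show that either (5.9) suffices, or

$$
\|\hat\Omega_n-\hat L_n\|\le Ch^2\log n\quad\text{w.o.p.} \tag{5.10}
$$

In the information case (5.10) is trivial. In the sandwich case, let $n_1\ge n_2\ge\dots$ be the multiplicities of the distinct design points $v_1,v_2,\dots$, and put $r=n-n_1-n_2$.

Suppose first that $r\ge n^{2/3}$. The largest probability of the $j$th binomial count is at most $(1+cn_j)^{-1/2}$. Also $\prod_j(1+cn_j)\ge1+c\sum_jn_j$ for any group of indices. So three disjoint groups of design points with total multiplicities $k_1,k_2,k_3$ give $\rho_n\le C(k_1k_2k_3)^{-1/2}$.

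By (C.1), $n-n_1\ge c_2n$, where $c_2=\delta/R^2$. If $n_2\ge c_2n/6$, use $\{v_1\}$, $\{v_2\}$ and the rest. Otherwise $v_2,v_3,\dots$ can be split into three groups, each of total multiplicity at least $c_2n/6$. In both cases $\rho_n\le Cn^{-4/3}$, and (5.9) proves the theorem.

Suppose next that $r<n^{2/3}$. Since the responses are binary,

$$
\hat M_n-\hat L_n=n^{-1}\sum_i\hat e_i\{1-2p_i(\hat\beta_n)\}x_ix_i'.
$$

Consider the $r$ observations away from $v_1$ and $v_2$. Their contributions to the sum above and to $\sum_i\hat e_ix_i$ are, w.o.p.,

$$
O\big(\sqrt r\log n+r\|\hat\beta_n-\beta\|\big)=O(n^{1/3}\log n).
$$

By (C.1), the matrix $(v_1,v_2)$ has a bounded inverse. The equation $\sum_i\hat e_ix_i=0$ then shows that the residual totals at $v_1$ and $v_2$ are also $O(n^{1/3}\log n)$. This gives (5.10), which we assume from now on.

*Step 2: The table.* Partition the plane into half-open squares of side $h$, called cells. For a value $a$ of the key, let $u_a$ be the corresponding value of $n^{-1/2}T_n$. If its MLE $\hat\beta(a)$ does not exist, or is farther than one from $\Theta$, put $\xi(a)=0$. Call the remaining values *atoms*, and give them the weights

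$$
w_a=\mathbf P_{\hat\beta(a)}(K_n=a).
$$

These weights do not depend on $\beta$. Let $\theta(u)$ solve $\nabla\Lambda(\theta)=\sqrt n\,u$. Then $\mathbf P_\beta(K_n=a)=w_aF_\beta(u_a)$, where

$$
F_\beta(u)=\exp\big\{\sqrt n(\beta-\theta(u))'u-\Lambda(\beta)+\Lambda(\theta(u))\big\}\le e^{-cn\|\beta-\theta(u)\|^2}.
$$

Its gradient is $\sqrt n(\beta-\theta(u))F_\beta(u)$, which is bounded by $C$.

Take $\beta$ to be the MLE of one atom in a cell $Q'$. Then $F_\beta\ge1/2$ on $Q'$. Thus (5.2) yields

$$
w_a\le Ch^3,\qquad \sum_{a:\,u_a\in Q'}w_a\le Ch^2. \tag{5.11}
$$

Put $f_{aQ}=\mathbf P\big(u_a+b_nZ\in Q\mid\|Z\|\le\log n\big)$. If $u_a\in Q'$, this vanishes unless $Q$ is one of the nine cells equal or adjacent to $Q'$. List the atoms of $Q'$ in any order and cut the list into nine consecutive groups $\mathcal G(Q',Q)$, possibly empty, such that

$$
\Big|\sum_{a\in\mathcal G(Q',Q)}w_a-\sum_{a:\,u_a\in Q'}w_af_{aQ}\Big|\le Ch^3. \tag{5.12}
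$$

This is possible by (5.11).

Give each cell $Q$ an angle $\vartheta_Q$. The angles are independent and uniform on $\{\vartheta:D(-\vartheta)\le C\log^2n\}$. For large $C$ this set occupies at least half the circle, by (5.6). Apply Lemma 7 to each group $\mathcal G(Q',Q)$, with angle $\vartheta_Q$ and with the unit square rescaled to $Q$. This assigns a point $\tilde u_a\in Q$ to each atom of the group. Set

$$
\xi(a)=\tilde u_a-u_a,
$$

so that $\|\xi(a)\|\le Ch$.

*Step 3: Reduction to polygons.* Fix $\beta\in\Theta_n$ and put $u=n^{-1/2}T_n$. W.o.p., $u$ is within $\log n$ of its mean. We therefore work only with cells within $2\log n$ of that mean, and omit negligible terms. On this region define

$$
G(v)=\sqrt n\,L_n(\theta(v))^{1/2}(\theta(v)-\beta).
$$

Its derivative is $L_n(\beta)^{-1/2}+O(n^{-1/2}\log n)$, and its second derivatives are $O(n^{-1/2})$. Let $\bar G$ equal, on each cell, the affine Taylor approximation of $G$ at the centre. The images of the cells under $\bar G$ are parallelograms of diameter at most $Ch$, whose centres are $ch$-separated.

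By (5.10), w.o.p. and for all $\|\xi\|\le Ch$,

$$
\mathbf H_n[\xi]=\bar G(u+\xi)+O(h^2\log^2n). \tag{5.13}
$$

Put $u^\circ=u+b_nZ$ and $\tilde u=u+\xi_n$. By Lemmas 1 and 3(a),

$$
\mathsf d\big(\mathcal L_\beta(\bar G(u^\circ)),\Psi_\beta\big)\le Ch^2\log^2n. \tag{5.14}
$$

Let $B$ be a convex subset of a disc of radius $C\log n$ about the origin. After an arbitrarily small enlargement if necessary, we may assume that it has non-empty interior. Mark points of $\partial B$ at equal arc distances between $h/2$ and $h$, or a single point if the perimeter is less than $h$. Choose a supporting line at each marked point. Add the four supporting lines parallel to the axes, and mark a contact point of each.

Let $P^-$ be the interior of the convex hull of the marked points, and let $P^+$ be the closed polygon bounded by the supporting lines. Consecutive lines turn through angles $\tau_i\le\pi/2$. The region between the two polygons therefore consists of triangles with sides at most $h$ and areas at most $h^2\tau_i/2$. Thus

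$$
P^-\subset B\subset P^+,\qquad |P^+\setminus P^-|\le\pi h^2 .
$$

The boundary of either polygon has length $O(\log n)$. It consists of segments of length at most $h$, each with a marked endpoint, which we call its sides. A convex curve has length $O(h)$ inside a disc of radius $Ch$, so such a disc meets only $O(1)$ sides.

By (5.13), (5.14) and Lemmas 1 and 3(c), it suffices to find angles for which

$$
\big|\mathbf P_\beta(\bar G(\tilde u)\in P)-\mathbf P_\beta(\bar G(u^\circ)\in P)\big|\le Ch^2\log^4n \tag{5.15}
$$

for all these polygons $P$ and all $\beta\in\Theta_n$.

*Step 4: Choice of the angles.* Write $e\sim Q$ if the side $e$ meets the closure of $\bar G(Q)$. Let $\varphi_Q(e)$ be the direction of $e$ pulled back by the affine map $\bar G|_Q$. We show that, with positive probability, simultaneously for all $P$ and all $\beta\in\Theta_n$,

$$
\sum_{e\sim Q}D(\varphi_Q(e)-\vartheta_Q)\le Ch^{-1}\log^3n. \tag{5.16}
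$$

Here the sum runs over all pairs $(e,Q)$ with $e\sim Q$.

Fix powers of two $s\le t\le2\ell$, and put $\lambda=\min\{1/(st),1/\ell\}$. Then $\lambda\ge h/4$ and $\lambda^2\le4h$. The sides of $P$ split into $O(\lambda^{-1}\log n)$ consecutive runs, each of length $O(\lambda)$ and turning through at most $\lambda$. Such a run stays within $O(\lambda^2)=O(h)$ of a straight segment.

A *tube* is the $Ch$-neighbourhood of a segment of length $C\lambda$. The segment starts at a point of $h\mathbb Z^2$ of norm at most $C\log n$, and its direction belongs to $h\mathbb Z\cap[0,2\pi)$. There are polynomially many tubes. Every run lies in a tube whose direction is within $C\lambda$ of the directions of all its sides.

A tube meets the images of $O(\lambda/h)$ cells. Call such a cell $Q$ *bad* for the tube if some direction within $C\lambda$ of the tube's direction pulls back into $\vartheta_Q+E_{s,t}$. The pull-back maps are uniformly Lipschitz on directions. So, by (5.6), the cells are bad independently, each with probability at most

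$$
Cs^2\{\lambda+1/(st)\}\le Cs/t .
$$

Apply Chernoff's inequality and a union bound over the tubes, the pairs $(s,t)$ and $\Theta_n$. With positive probability, every tube has at most $C\{\lambda s/(ht)+\log n\}$ bad cells. Fix angles with this property.

Each cell image meets $O(1)$ sides. The pair $(s,t)$ therefore contributes to (5.16) at most

$$
C\,\frac ts\cdot\frac{\log n}{\lambda}\Big(\frac{\lambda s}{ht}+\log n\Big)\le C\Big\{\frac{\log n}h+\Big(t^2+\frac{\ell t}s\Big)\log^2n\Big\}.
$$

There are $O(\log^2n)$ pairs, and $\sum_{s\le t}(t^2+\ell t/s)\le C\ell^2\log n$. Since $\ell^2\le1/h$, this proves (5.16).

*Step 5: Proof of (5.15).* Put $A_Q=\{v\in Q:\bar G(v)\in P\}$, $\alpha_Q=|A_Q|/h^2$, and

$$
\Pi=\sum_aw_aF_\beta(u_a)\sum_Qf_{aQ}\alpha_Q .
$$

Only $O(h^{-1}\log n)$ cells have images within $Ch$ of $\partial P$. Call them boundary cells.

The difference $\Pi-\mathbf P_\beta(\bar G(u^\circ)\in P)$ is the integral of $\sum_Q(\alpha_Q\mathbf 1_Q-\mathbf 1_{A_Q})$ against the law of $u^\circ$. This function is bounded by one, vanishes outside the boundary cells, and has Lebesgue integral zero on each cell. By Lemma 2 with $q=0$, the law of $u^\circ$ is within $Cn^{-1+\epsilon}$ in total variation of a signed measure with a $C$-Lipschitz density. Each boundary cell contributes $O(h^3)$ under that measure. Hence

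$$
\big|\Pi-\mathbf P_\beta(\bar G(u^\circ)\in P)\big|\le Ch^2\log n. \tag{5.17}
$$

Next,

$$
\mathbf P_\beta(\bar G(\tilde u)\in P)-\Pi=\sum_{Q'}\sum_Q\ \sum_{a:\,u_a\in Q'}w_aF_\beta(u_a)\big\{\mathbf 1_{A_Q}(\tilde u_a)-f_{aQ}\alpha_Q\big\},
$$

where $Q$ runs over the nine cells equal or adjacent to $Q'$. If $Q'$ is not a boundary cell, the nine images lie all inside or all outside $P$. The total contribution of $Q'$ is then zero.

For a boundary cell $Q'$, replace $F_\beta(u_a)$ by its value at the centre of $Q'$, which is at most one. By (5.11) this costs $O(h^3)$. By (5.12), and up to a further $O(h^3)$, the term of the pair $(Q',Q)$ is bounded by

$$
\Big|\sum_{a\in\mathcal G(Q',Q)}w_a\{\mathbf 1_{A_Q}(\tilde u_a)-\alpha_Q\}\Big|.
$$

If $A_Q$ is non-empty, it is cut from $Q$ by the half-planes belonging to the sides $e\sim Q$. By Lemma 7 and (5.11), the last expression is therefore at most

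$$
Ch^3\log n\,\Big\{\log^2n+\sum_{e:\,e\sim Q}D(\varphi_Q(e)-\vartheta_Q)\Big\}.
$$

Each $Q$ occurs in at most nine pairs. Summing over the boundary cells $Q'$ and using (5.16) gives $Ch^2\log^4n$. Together with (5.17), this proves (5.15) and the theorem. ∎

## 6. Conclusion

For bounded non-degenerate designs, bounded perturbation weights and $p\ge2$, the noise in the PEBBLE pivot can be replaced by a fixed function of the unordered data without losing second order correctness over convex sets. The resulting rate $n^{-p/(p+1)}$ cannot be improved in saturated models by any estimator of the distribution of the pivot. It is attained up to a constant for $p\ge4$, and up to logarithmic factors for $p=2,3$. We have not determined whether these factors are necessary. Unbounded covariates, and dimensions growing with $n$, are not covered.
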